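# The Sharp Threshold of the Tensor Power Method with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor completion algorithm of Jain and Oh begins by running the tensor power method from random starts on the observed entries. At what sample size does this step begin to work, and how much do extra restarts or iterations help? We answer this for rank-one $n\times n\times n$ sign tensors, that is, for planted 3LIN. With a total of $N$ iterations, $\log n\le N\le n^{c}$, there is a sharp threshold at $c_*n^2/\log N$ entries, where $c_*\approx0.64$ is given by a one-dimensional variational problem. In particular, the guarantee of $n^{3/2}\,\mathrm{polylog}\,n$ entries stated for this algorithm does not hold. The main step shows that polynomially many iterations on one sparse sample can be coupled to an explicit Gaussian recursion, with exponentially small error.

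## 1 Introduction

Nonconvex methods for tensor completion first find a rough estimate of the factors and then refine it. In the algorithm of Jain and Oh [1], the rough estimate comes from the robust tensor power method (RTPM) of [2], applied to the sample with missing entries set to zero. Their main theorem asserts recovery from $n^{3/2}\,\mathrm{polylog}\,n$ entries. They point out that, for planted 3LIN, this would be far better than solving the equations by propagation, which needs nearly $n^2$ of them.

We determine the threshold of RTPM on this instance, including its constant. It is at best of the same order as the threshold of propagation.

The difficulty is that every iteration reuses the same sparse, discrete sample. Gaussian conditioning is unavailable. Expansions and perturbation bounds lose a factor at every step, so they do not reach polynomially many iterations. We instead compute the probability density of the whole trajectory.

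**Problem formulation.** Let
$$T=u\otimes u\otimes u,\qquad u\in\{\pm1/\sqrt n\}^n .$$
Its rank, incoherence and condition number all equal one. As in [1], each triple $i\le j\le k$ is placed in $\Omega$ independently with probability $p$, along with its permutations. The tensor $\mathcal P_\Omega(T)$ equals $T$ on $\Omega$ and zero elsewhere. We write $\alpha=pn^{3/2}$.

**Notations.** We write $A[x,y,z]=\sum A_{ijk}x_iy_jz_k$, and $A[I,x,x]$ for the vector with entries $A[e_i,x,x]$. The norm $\|A\|_2$ is the maximum of $A[x,y,z]$ over unit vectors. For $y\in\mathbb R^n$, let $\bar y=\sqrt n\,y/\|y\|$. The product $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. Logarithms are natural unless a base is shown, $n$ is large, and "with high probability" means with probability $1-o(1)$.

### 1.1 Algorithm

For rank one, RTPM is the following procedure.

> **RTPM with $R$ restarts and $t$ iterations**
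> 1. Draw $R$ independent uniformly random unit vectors.
> 2. From each, perform a *run* of $t$ steps $v\leftarrow \mathcal P_\Omega(T)[I,v,v]\,/\,\|\mathcal P_\Omega(T)[I,v,v]\|$.
> 3. Select the endpoint that maximizes $\mathcal P_\Omega(T)[v,v,v]$.
> 4. Perform $t$ more steps from it, and output the result $\hat u$.

We call $N=Rt$ the budget. Algorithm 1 of [1] uses a polylogarithmic budget. It then clips the entries of $\hat u$ at $\pm1/\sqrt n$, renormalizes, and applies alternating minimization.

### 1.2 Main Result

Define
$$c_*=\inf\Big\{\sum_{j=1}^W (z_j-z_{j-1}^2)^2\;:\;W\ge1,\ z_0=0,\ |z_W|\ge1\Big\}.\tag{1}$$
Taking $W=1$ gives $c_*\le1$. A path with $|z_j-z_{j-1}^2|\le1/4$ for all $j$ stays in $[-\frac12,\frac12]$, so $c_*\ge1/16$. Numerically $c_*\approx0.64$; the proofs do not use this value.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for every fixed $\varepsilon>0$. Let $N=Rt\ge\log n$ and $N^{C}n^{-3/2}\le p\le1/n$.*

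*(a) If $p\le\dfrac{c_*-\varepsilon}{n\log N}$, then with high probability every iterate $v$ of RTPM, including $\hat u$, satisfies*
$$|\langle v,u\rangle|=O(\log n/\sqrt n).$$

*(b) If $p\ge\dfrac{c_*+\varepsilon}{n\log N}$ and $t\ge2\log_2\log n$, then with high probability*
$$\|\hat u-u\|=O(\log^4n/\sqrt n).$$

The threshold lies in the permitted range of $p$ whenever $\log n\le N\le n^{1/(3C)}$. It depends on $R$ and $t$ only through their product, so one long run is as good as many short ones.

The analysis in [1] requires each refinement step to use a sample independent of the current iterate. We consider the algorithm in that form.

**Corollary 1.2.** *Let $p=n^{-\beta}$ with $1<\beta<3/2$ fixed. Run Algorithm 1 of [1] with a polylogarithmic budget and any fixed number of alternating minimization steps, each using an independent sample of rate $\Theta(p)$. With high probability, the output satisfies $\|\widehat T-T\|_F\ge1-o(1)$.*

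For these parameters, Theorem 1.1 of [1] asserts an error of at most $1/2$ after three steps. That theorem and its initialization lemma are therefore false as stated.

The gap lies in the use of [2, Theorem 5.1]. That result requires a perturbation of order $\sigma_{\min}$ divided by the ambient dimension, whereas [1] applies it with the rank in place of the dimension. Our results do not contradict the spectral bound or the local convergence theorem of [1]. Other algorithms do achieve the sample size $n^{3/2}\,\mathrm{polylog}\,n$ [3, 4, 5].

### 1.3 Related Work

*Power iteration.* Cai, Li, Poor and Chen [3] already questioned whether a randomly started power method can reach $n^{3/2}$ entries, and used a spectral initialization instead. We know of no earlier proof of failure on sampled entries.

With dense Gaussian noise, power iteration was analyzed in [6, 7, 8]. The closest work is that of Wu and Zhou [8]. They use Gaussian conditioning to derive the scalar recursion (3) below for polynomially many steps, and show that long runs lower the threshold by a logarithmic factor. Their upper and lower bounds on the exponent of the convergence time differ by a constant factor. We obtain the recursion for missing entries and identify the constant. Formula (1) is the usual large-deviation action for a randomly perturbed map [9].

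*Universality of iterative methods.* Gaussian descriptions of iterations with non-Gaussian data appear in [10, 11, 12], among others. For nonlinear iterations, the results we know cover at most polylogarithmically many steps. Theorem 2.1 covers $n^c$ steps and couples the entire vectors.

*Techniques.* Lower bounding the probability of each typical transcript is Patarin's H-coefficient method from cryptography [13]. Our Fourier integral is of the kind used by McKay and Wormald [14] and by Barvinok and Hartigan [15]. The density of random subset sums goes back to Lueker [16]. Sharp spectral bounds for sparse tensors are given in [17, 18]; we prove the crude bound that we need.

## 2 Analysis of the Tensor Power Method

The proof has two components: a comparison with a Gaussian recursion (Section 2.1), and an analysis of when that recursion acquires a large overlap with $u$ (Section 2.2). Section 2.3 combines them. The technical proofs are in the appendix.

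All steps of the algorithm commute with changing the signs of coordinates, so we assume $u=\mathbf 1/\sqrt n$. Let $A$ be the indicator tensor of $\Omega$. We scale iterates to have norm $\sqrt n$, and put
$$D=2p(1-p)n^2,\qquad \Phi(x)=\frac{A[I,x,x]}{\sqrt D},\qquad a(x)=\langle u,x\rangle,\qquad \lambda=\sqrt{\frac{np}{2(1-p)}}\le1 .$$
A power step is $x\mapsto\overline{\Phi(x)}$. For fixed $x$, we have $\mathbb E\Phi(x)=\lambda a(x)^2u$. We say that $x$ *escapes* if
$$|a(x)|>a_*:=n^{1/4}\log^3n .$$

Throughout, $N\ge\log n$. We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le N^{C'}Y$ for an absolute constant $C'$. The constant $C_0$ below is chosen last, much larger than all these exponents.

### 2.1 Comparison with a Gaussian Recursion

Let $h,g^0,g^1,\dots$ be independent standard Gaussian vectors. A *Gaussian run* starts from $x^{-1}=0$ and $x^0=\bar h$, and sets $x^{s+1}=\bar y^s$, where
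$$y^s=\lambda a(x^s)^2u+\frac2n\langle x^s,x^{s-1}\rangle x^{s-1}+\Big(I+\frac2nx^sx^{s\top}\Big)^{1/2}g^s .\tag{2}$$
It is stopped when an iterate escapes.

**Theorem 2.1.** *Let $N=Rt\ge\log n$ and $N^{C_0}\le\alpha\le\sqrt n$. Then $R$ runs of $t$ power steps, all using the same sample, can be coupled with $R$ independent Gaussian runs so that the following holds with probability at least $1-\alpha^{-1/3}$. In every run, corresponding iterates are within distance $n^{-N}$, up to and including the first escape of the Gaussian run.*

To prove this, we add exponentially small noise, so that the trajectory has a density. When this density is evaluated at a given trajectory, the input to every step is a fixed vector. We therefore need only a local limit theorem for a sum of independent vectors in $\mathbb R^{nN}$, and only at trajectories that are typical for (2).

The next lemma reduces (2) to one dimension. Write $a_s=a(x^s)$ and $\xi_s=\langle u,g^s\rangle$, with $a_{-1}=0$ and $\xi_{-1}=\langle u,h\rangle$. The $\xi_s$ are independent standard normal variables.

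**Lemma 2.2.** *Under the same hypotheses, with high probability the following hold uniformly over all Gaussian runs and all steps before stopping. We have $|\xi_s|\le\log n$. If $x^{s+1}$ escapes, then $\lambda a_s^2\ge a_*/2$. Otherwise*
$$a_{s+1}=\lambda a_s^2+\xi_s+o(1),\tag{3}$$
*and, for $s\ge0$, $\|x^{s+1}-g^s-\lambda a_s^2u\|_\infty\lesssim n^{-1/2}$.*

Both statements are proved in Appendix A.

### 2.2 Escape Analysis

By (3), the variable $z=\lambda a$ follows the map $z\mapsto z^2$ with noise of size $\lambda$. The constant $c_*$ is the cost of moving from the stable fixed point $0$ to the unstable fixed point $1$.

**Lemma 2.3.** *Consider paths with $z_0=0$ and $z_j=z_{j-1}^2+w_j$.*

*(i) Let $0<\gamma<1/8$ and $W=\lceil4/\gamma^2\rceil$. If $J$ is the first index with $|z_J|\ge1-\gamma$, then the last $\min(W,J)$ terms of $w_1,\dots,w_J$ have Euclidean norm at least $\sqrt{c_*}-2\gamma$.*

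*(ii) For each $\varepsilon>0$, there are $W$ and $w_1,\dots,w_W\ge0$ with $\sum w_j^2\le c_*+\varepsilon/2$ and $z_W\ge10$.*

After an escape, a uniform bound suffices.

**Lemma 2.4.** *If $p\le1/n$, then $\|A-\alpha\,u^{\otimes3}\|_2\le\log^3n$ with high probability.*

Both lemmas are proved in Appendix B.

### 2.3 Proof of Theorem 1.1

*Part (a).* Extend every run to $2t$ steps. This includes all iterates of RTPM, whichever run it selects. By Theorem 2.1 with budget $2N$, it suffices to treat Gaussian runs.

Fix $\gamma\in(0,1/8)$ with $(\sqrt{c_*}-2\gamma)^2>c_*-\varepsilon/2$, and take $W$ from Lemma 2.3(i). As long as $|\lambda a_s|<1-\gamma$, equation (3) gives
$$|a_{s+1}|\le(1-\gamma)|a_s|+\log n+1 .$$
By induction, $|a_s|\le(\log n+1)/\gamma$ during this period. In particular $\lambda a_s^2<a_*/2$, so the next iterate does not escape and (3) remains valid.

If $|\lambda a_s|$ ever reaches $1-\gamma$, then by Lemma 2.3(i) some window of at most $W$ consecutive $\xi$'s has norm at least $(\sqrt{c_*}-2\gamma)/\lambda-1$. Here $\lambda\to0$ and $2\lambda^2\sim np$. For a given window, the probability is therefore at most
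$$\exp\Big(-(1-o(1))\frac{c_*-\varepsilon/2}{np}\Big)\le N^{-1-c}$$
for some $c=c(\varepsilon)>0$. There are $O(N)$ windows, so with high probability this never happens. Hence $|a_s|=O(\log n)$ throughout.

*Part (b).* Take $w_1,\dots,w_W$ from Lemma 2.3(ii), and let $K=\lceil\log_2\log n\rceil$. The first $t-1$ steps of the runs contain $N^{1-o(1)}$ disjoint windows of length $W+K$. Number the steps within a window from one. Call it *favorable* if
$$\xi_j\ge w_j/\lambda+1\quad(j\le W),\qquad \xi_{W+j}\ge-j\quad(1\le j\le K).$$
The probability of this is at least a positive constant times
$$\exp\Big(-\tfrac12\big(\|w\|/\lambda+2\sqrt W\big)^2\Big).$$
Since $1/(2\lambda^2)\le\log N/(c_*+\varepsilon)$, this is at least $N^{-1+c}$. The windows are independent, so with high probability one is favorable.

Suppose its run has not escaped by the end of the window. By (3) and monotonicity, $\lambda a\ge10$ after its first $W$ steps. Each later step replaces $z=\lambda a$ by at least $z^2-j-1\ge z^2/2$. At the end, $z\ge2\cdot5^{2^K}>n$, which is impossible.

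Thus some true run has, within $t-1$ steps, a unit iterate $v$ with $|\langle u,v\rangle|\ge a_*/(2\sqrt n)$. Lemma 2.4 gives, for all unit vectors $v$,
$$\|A[I,v,v]-\alpha\langle u,v\rangle^2u\|\le\log^3n .\tag{4}$$
Since $\alpha\ge\sqrt n/(16\log n)$, our iterate has $\alpha\langle u,v\rangle^2\ge(\log^5n)/64$. All subsequent iterates of this run are therefore $u+o(1)$.

The selected endpoint consequently has $A[v,v,v]\ge(1-o(1))\alpha$. By Lemma 2.4 it is also $u+o(1)$. Applying (4) again gives $\|\hat u-u\|=O(\log^3n/\alpha)=O(\log^4n/\sqrt n)$. ∎

### 2.4 Planted 3LIN and random hypergraphs

Each observed entry of $T$ is a parity equation in three signs. Propagation guesses two signs and repeatedly solves an equation that has only one unknown. Berke and Onsjö [19] studied this process, and Coja-Oghlan, Onsjö and Watanabe [20] showed that the threshold for propagation connectivity has order $p=1/(n\log n)$.

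Theorem 1.1 reverses the comparison made in [1]. With a polylogarithmic budget, RTPM needs $p$ of order $1/(n\log\log n)$, which is more than propagation needs. With budget $n^c$, the two thresholds have the same order.

### 2.5 Open Problems and Future Directions

*General factors.* We have treated only rank-one sign tensors of order three. For other tensors the sampling noise has a nonconstant variance profile, and the constant should depend on it.

*Larger budgets.* Our comparison stops at a small power of $n$. It would be interesting to know whether the threshold remains $c_*/(n\log N)$ for every polynomial budget.

## A Proof of Theorem 2.1 and Lemma 2.2

The hypotheses give $D\asymp\alpha\sqrt n$. Each of $\sqrt n/D$, $D^{-1/2}$ and $n^{-1/2}$ is $O(1/\alpha)$. Set
$$\eta=n^{-4N},\qquad\delta=\eta^3,$$
so that $\log(1/\delta)\lesssim1$.

### A.1 The density of a transcript

Number all steps consecutively, $s=1,\dots,N$. In this appendix, $x^s$ is the input of step $s$ and $y^s$ is its response.

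Draw independent standard Gaussian vectors $h^1,\dots,h^N$. If $s$ is not the first step of a run and $\bar y^{s-1}$ does not escape, put $x^s=\bar y^{s-1}$ and $\chi_s=1$. Otherwise put $x^s=\bar h^s$ and $\chi_s=0$. The steps of a run after its first escape serve only as padding. Define
$$a_s=a(x^s),\qquad q_{ss'}=\frac{\langle x^s,x^{s'}\rangle}n,\qquad C_s=I+\frac2nx^sx^{s\top},\qquad \mu^s=\lambda a_s^2u+2\chi_sq_{s,s-1}x^{s-1}.$$

We compare two laws of the transcript $(h,y)$.

- Under $P$, the response $y^s$ is $\Phi(x^s)$ plus an independent $\mathcal N(0,\eta^2I)$ vector.
- Under $Q$, it is $y^s=\mu^s+C_s^{1/2}g^s$, with independent standard Gaussian vectors $g^s$.

Under $Q$, the runs stopped at their first escapes are independent Gaussian runs.

Let $f$ and $f_0$ be the densities of $y$ given $h$ under $P$ and $Q$. Writing $\varphi_\eta$ for the density of the noise, we have
$$f(y)=\mathbb E_\Omega\prod_s\varphi_\eta\big(y^s-\Phi(x^s)\big).$$
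On the right, the matrix $X=(x^1,\dots,x^N)$ is determined by the transcript and does not depend on $\Omega$. Thus $f(y)$ is the density at $y$ of the noisy responses to the *fixed* inputs $X$.

For $\zeta\in\mathbb C^{n\times N}$ and a multiset $e=\{i,j,k\}$, put
$$F_e(\zeta)=\sum_s\big(\zeta_i^sx_j^sx_k^s+x_i^s\zeta_j^sx_k^s+x_i^sx_j^s\zeta_k^s\big),\qquad t_e(\zeta)=\frac{c_eF_e(\zeta)}{\sqrt D}.$$
Here $c_e\in\{2,1,\frac13\}$ is one third of the number of orderings of $e$. Then $\sum_s\langle\zeta^s,\Phi(x^s)\rangle=\sum_eA_et_e(\zeta)$. With $X$ and the $\mu^s$ fixed, the two moment generating functions are
$$M(\zeta)=e^{\eta^2\langle\zeta,\zeta\rangle/2}\prod_e\big(1-p+pe^{t_e(\zeta)}\big),\qquad M_0(\zeta)=\exp\sum_s\Big(\langle\zeta^s,\mu^s\rangle+\tfrac12\langle\zeta^s,C_s\zeta^s\rangle\Big).$$

Fourier inversion after exponential tilting gives, for any real $\theta$,
$$f(y)=(2\pi)^{-nN}\int M(\theta+\mathrm i\omega)\,e^{-\langle\theta+\mathrm i\omega,y\rangle}\,d\omega,$$
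and likewise for $f_0$. Choose $\theta^s=C_s^{-1}(y^s-\mu^s)=C_s^{-1/2}g^s$. The integrand for $f_0$ is then proportional to $\exp(-\frac12\sum_s\langle\omega^s,C_s\omega^s\rangle)$. Therefore
$$\frac{f(y)}{f_0(y)}=\mathbb E_\omega\frac{M(\zeta)}{M_0(\zeta)},\qquad \zeta^s=\theta^s+\mathrm i\omega^s=C_s^{-1/2}(g^s+\mathrm i\tilde g^s),\tag{5}$$
where the $\tilde g^s$ are new independent standard Gaussian vectors.

### A.2 Typical Gaussian transcripts

Let $\mathcal G$ be the event that every $b\in\{h^s,g^s:s\le N\}$ satisfies
$$\|b\|_\infty\le\log n,\qquad \big|\|b\|-\sqrt n\big|\le\log n,\qquad |\langle b,v\rangle|\le\log n .$$
The last inequality is required for $v=u$ and for $v=x^{s'}/\sqrt n$, where $s'<s$ if $b=h^s$, and $s'\le s$ if $b=g^s$. These unit vectors are independent of $b$, so $Q(\mathcal G)\ge1-1/n$.

**Lemma A.1.** *On $\mathcal G$, the conclusions of Lemma 2.2 hold. Moreover, $\|y^s\|\ge\sqrt n/2$, $\|x^s\|_\infty\le2\log n$, and $|q_{ss'}|\lesssim n^{-1/2}$ for $s\ne s'$. Finally,*
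$$x_i^s=b_i^s+\beta_s+O_*(n^{-1/2}),\qquad|\beta_s|\lesssim n^{-1/4},\tag{6}$$
*where $b^s=g^{s-1}$ if $\chi_s=1$, and $b^s=h^s$ otherwise.*

*Proof.* We prove by induction that
$$\|x^s\|_\infty\le2\log n,\qquad |a_s|\le a_*,\qquad|q_{s,s-1}|\le2a_*^2/n .$$
All claims about a fresh input $\bar h^s$ follow directly from $\mathcal G$.

Write $y^s=\lambda a_s^2u+g^s+r^s$, where
$$r^s=2\chi_sq_{s,s-1}x^{s-1}+(\sqrt3-1)\frac{\langle x^s,g^s\rangle}n x^s .$$
The induction hypothesis gives $\|r^s\|_\infty\lesssim n^{-1/2}$ and $|\langle u,r^s\rangle|\lesssim n^{-1/4}$. Thus $\langle u,y^s\rangle=\lambda a_s^2+\xi_s+O_*(n^{-1/4})$, and the part of $y^s$ orthogonal to $u$ has norm $\sqrt n+O_*(1)$. This shows that $\|y^s\|\ge\sqrt n/2$, and that an escape requires $\lambda a_s^2\ge a_*/2$.

If there is no escape, the same estimates give $\lambda a_s^2\le(1+o(1))a_*$ and $\|y^s\|=\sqrt n+O_*(1)$. Normalizing yields (3), the entrywise estimates, and $|\langle\bar y^s,x^{s'}\rangle|/n\lesssim n^{-1/2}$ for $s'\le s$. Finally,
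$$\frac{\langle y^s,x^s\rangle}n=\frac{\lambda a_s^3}n+2\chi_sq_{s,s-1}^2+\frac{\sqrt3\,\langle g^s,x^s\rangle}n$$
has modulus at most $(1+o(1))a_*^2/n$. This closes the induction. ∎

Let $X_k\in\mathbb R^N$ be row $k$ of $X$. Call $S\subset[n]$ *rich* if, for all $s\le N$ and $r\in[0,1]$, some combination $\sum_{k\in S}\sigma_kX_k$ with $\sigma_k\in\{0,\pm1\}$ is within $\delta$ of $re_s$ in the maximum norm.

**Lemma A.2.** *There is an integer $m\lesssim1$ with the following property. Fix $\lfloor n/m\rfloor$ disjoint blocks of size $m$. With $Q$-probability $1-O_*(n^{-1/4})$, the event $\mathcal G$ holds and at least half of the blocks are rich.*

*Proof.* First let $G$ be an $m_1\times2N$ standard Gaussian matrix, and fix $v\in\mathbb R^{2N}$ with $\|v\|\le2$. By Hoeffding's inequality, there is a family of $J\ge\exp(cm_1/N^2)$ sign vectors whose pairwise inner products have modulus at most $m_1/(4N)$.

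For $\sigma$ in this family, let $E_\sigma$ be the event $\|G^\top\sigma-v\|_\infty\le\delta/4$. Put $\pi_0=(\delta/2)^{2N}(2\pi m_1)^{-N}$. The formula for the Gaussian density gives
$$\pi_0/2\le\mathbb P(E_\sigma)\le\pi_0,\qquad\mathbb P(E_\sigma\cap E_{\sigma'})\le2\pi_0^2\quad(\sigma\ne\sigma').$$
Choose $m_1\lesssim1$ with $J\pi_0\ge1$. By the second moment method, some $E_\sigma$ occurs with probability at least $1/12$.

Stack $m_2\lesssim1$ independent copies of $G$, and let $m=m_1m_2$. Take a union bound over $O(N/\delta)$ grid points. With probability at least $1-1/n$, every $re_s$ with $r\in[0,2]$ and $s\le2N$ is then within $\delta/2$ of a $\{0,\pm1\}$ combination of the rows.

To transfer this to $Q$, put $\tilde y^s=y^s$ if $\|\mu^s\|_\infty\le3a_*/\sqrt n$ and $\|x^s\|_\infty\le2\log n$. Otherwise put $\tilde y^s=g^s$. This choice is made before $g^s$ is drawn. Given the past, the restriction of $\tilde y^s$ to a block is within total variation distance $O_*(n^{-1/4})$ of a standard Gaussian vector. Summing over $s$ gives the same bound for the restriction of all $2N$ columns $(h^s,\tilde y^s)$.

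By Markov's inequality, at least half of the blocks have the approximation property, except with probability $O_*(n^{-1/4})$. On $\mathcal G$, the columns of $X$ are distinct columns from this collection, multiplied by factors in $[\frac12,2]$. These blocks are therefore rich. ∎

Call a transcript *typical* if it satisfies the conclusion of Lemma A.2.

### A.3 Excluding arithmetic structure

Let $|t|_{\mathbb T}$ be the distance from $t$ to $2\pi\mathbb Z$. For $\omega\in\mathbb R^{n\times N}$ with rows $\omega_i$, put
$$V(\omega)=p\sum_e|t_e(\omega)|_{\mathbb T}^2,\qquad H(\omega)=\sum_i\min(D,\|\omega_i\|^2).$$
On $\mathcal G$ we have
$$|t_e(\omega)|_{\mathbb T}^2\lesssim\sum_{i\in e}\min(1,\|\omega_i\|^2/D),\tag{7}$$
and hence $V\lesssim H$. Richness gives a converse.

**Lemma A.3.** *For a typical transcript and $\|\omega\|_F\le\eta^{-2}$, we have $H(\omega)\lesssim V(\omega)+1$.*

*Proof.* Put $\hat\omega=2\omega/\sqrt D$ and $Z_k=(X_k,\hat\omega_k)$. For distinct $i,j,k$, the number $t_{\{i,j,k\}}(\omega)$ is a trilinear function of $Z_i,Z_j,Z_k$.

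Fix $i$ and four rich blocks $S_1,\dots,S_4$ that do not contain it. Let $\epsilon$ be the maximum of $|t_e|_{\mathbb T}$ over triples meeting three different sets among $\{i\},S_1,\dots,S_4$. We claim that
$$\min(1,\|\hat\omega_i\|)\lesssim\epsilon':=m^3\epsilon+n^{-2}.\tag{8}$$
We may assume $\epsilon'\le1/(21\log n)$.

Fix $s$. For each $r\in[0,1]$ and each block $S_b$, choose a combination of its rows that approximates $re_s$, using the empty combination for $r=0$. Let $\phi_b(r)$ be coordinate $s$ of the same combination of the $\hat\omega_k$. Then $|\phi_b|\le m\eta^{-2}$.

Evaluate the trilinear function on these combinations. Replacing their $X$-parts by the exact vectors $re_s$ changes the value by $O_*(\delta\eta^{-2})\le n^{-2}$. Hence both
$$\phi_1(r_1)r_2r_3+r_1\phi_2(r_2)r_3+r_1r_2\phi_3(r_3)\tag{9}$$
and
$$\hat\omega_i^sr_1r_2+x_i^s\big(\phi_1(r_1)r_2+r_1\phi_2(r_2)\big)\tag{10}$$
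are within $\epsilon'$ of $2\pi\mathbb Z$ for all $r_1,r_2,r_3\in[0,1]$. The same holds after permuting the four blocks.

Suppose $|r-r'|\le\delta$. Subtract two instances of (9) with $r_3=1$. This shows that $(\phi_1(r)-\phi_1(r'))r_2$ is within $3\epsilon'$ of $2\pi\mathbb Z$ for all $r_2\in[0,1]$. By continuity in $r_2$, we get $|\phi_1(r)-\phi_1(r')|\le3\epsilon'$.

Now consider $r\mapsto\phi_1(r)+r(\phi_2(1)+\phi_3(1))$. This function vanishes at zero and stays within $\epsilon'$ of $2\pi\mathbb Z$. It changes by at most $4\epsilon'$ when $r$ changes by at most $\delta$. Its nearest lattice point is therefore always zero, so its modulus is at most $\epsilon'$.

Taking $r=1$ for all four triples of blocks gives $|\phi_b(1)|\le5\epsilon'/3$. It follows that $|\phi_b(r)|\le5\epsilon'$ for all $b$ and $r$. By (10), $\hat\omega_i^sr$ is within $21\epsilon'\log n\le1$ of $2\pi\mathbb Z$ for all $r\in[0,1]$. Hence $|\hat\omega_i^s|\le21\epsilon'\log n$, which proves (8).

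Finally, square (8), bound $\epsilon^2$ by the sum over the relevant triples, and average over the choice of the four rich blocks. This gives
$$\min(1,\|\hat\omega_i\|^2)\lesssim n^{-2}\sum_{e\ni i}|t_e|_{\mathbb T}^2+n^{-3}\sum_e|t_e|_{\mathbb T}^2+n^{-4}.$$
Sum over $i$ and multiply by $D\asymp pn^2$. ∎

### A.4 Bounding the contribution of large frequencies

**Lemma A.4.** *There is $\rho$ with $N^2\le\rho\lesssim1$ such that the set $\mathcal B=\{\omega:\max_i\|\omega_i\|\le\rho\}$ satisfies, for every typical transcript,*
$$\mathbb E_\omega\big[|M/M_0|\,\mathbf 1_{\mathcal B^c}\big]\le\frac2n\,\mathbb E_\omega\big[|M/M_0|\,\mathbf 1_{\mathcal B}\big].$$

*Proof.* Let $\nu$ be the probability measure with density proportional to $|M(\theta+\mathrm i\omega)|$. The Gaussian density of $\omega$ is proportional to $|M_0(\theta+\mathrm i\omega)|$, so it suffices to show that $\nu(\mathcal B^c)\le1/n$.

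Since $\|\theta\|_\infty\lesssim1$, the tilted probabilities $p_e=pe^{t_e(\theta)}/(1-p+pe^{t_e(\theta)})$ lie in $[p/2,2p]$. The density of $\nu$ is proportional to
$$\exp\Big(-\sum_eU_e(\omega)-\frac{\eta^2}2\|\omega\|_F^2\Big),$$
where
$$U_e(\omega)=-\tfrac12\log\big(1-2p_e(1-p_e)(1-\cos t_e(\omega))\big)\asymp p\,|t_e(\omega)|_{\mathbb T}^2 .$$

Integrating over $[0,1]^{nN}$ and using (7) shows that the normalizing constant is at least $e^{-O_*(n)}$. The Gaussian factor alone has integral $(2\pi/\eta^2)^{nN/2}=e^{O_*(n)}$. Its integral over $\|\omega\|_F>\eta^{-2}$ is at most $e^{-\eta^{-2}/4+O_*(n)}$. By Lemma A.3, there is therefore an absolute constant $C_1$ such that
$$\nu\big(\|\omega\|_F\le\eta^{-2}\ \text{ and }\ H(\omega)\le nN^{C_1}\big)\ge1-e^{-n}.\tag{11}$$

Fix $i$, and let $\omega'$ be $\omega$ with row $i$ set to zero. Condition on $\omega'$, and suppose $H(\omega')\le nN^{C_1}$. By (7),
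$$p\sum_{e\ni i}|t_e(\omega')|_{\mathbb T}^2\lesssim H(\omega')/n\lesssim1 .$$
Apply Lemma A.3 to $\omega-\omega'$, and use $|a+b|_{\mathbb T}^2\ge\frac12|a|_{\mathbb T}^2-|b|_{\mathbb T}^2$. For $\|\omega_i\|\le\eta^{-2}$ and an absolute constant $C_2$, this gives
$$\sum_{e\ni i}U_e(\omega)\ge N^{-C_2}\min(D,\|\omega_i\|^2)-N^{C_2}.$$
For $\omega_i\in[0,1]^N$, the same sum is $O_*(1)$. The other $U_e$ do not depend on $\omega_i$.

If $\rho^2\le D$, the conditional probability of $\rho<\|\omega_i\|\le\eta^{-2}$ is thus at most
$$(2\pi/\eta^2)^{N/2}\exp\big(O_*(1)-N^{-C_2}\rho^2\big).$$
This is below $n^{-3}$ when $\rho$ is a sufficiently large fixed power of $N$. The condition $\rho^2\le D$ holds by the choice of $C_0$. A union bound over $i$, together with (11), finishes the proof. ∎

### A.5 Bounding the contribution of small frequencies

**Lemma A.5.** $\ \mathbb E_Q\mathbb E_\omega\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal B}\,|M/M_0-1|\big]\lesssim1/\alpha$.

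*Proof.* The rows $G_i=(h_i^s,g_i^s,\tilde g_i^s)_{s\le N}$ are independent standard Gaussian vectors. Define
$$\Delta=1+\max_\pi\frac1{\sqrt n}\Big|\sum_i\big(\pi(G_i)-\mathbb E\pi(G_i)\big)\Big|,$$
where $\pi$ ranges over the monomials of degree at most five.

On $\mathcal G\cap\mathcal B$, all entries of the $G_i$ are bounded by some fixed $B$ with $\log n\le B\lesssim1$. In particular, $\Delta\lesssim\sqrt n$ there. Conditioning on this entrywise bound preserves independence and changes each mean by at most $1/n$. Hoeffding's inequality gives
$$\mathbb P\big(\mathcal G\cap\mathcal B\cap\{\Delta>2+v\}\big)\le2(3N+1)^5e^{-v^2/(2B^{10})}.$$
By integrating this tail bound, it suffices to prove that on $\mathcal G\cap\mathcal B$,
$$|\log(M/M_0)|\lesssim\Delta^2/\alpha .\tag{12}$$

*Row averages.* Put $\psi^s=g^s+\mathrm i\tilde g^s$. By (6), $|\langle x^s,\psi^s\rangle|/n\lesssim\Delta/\sqrt n$. Hence $\zeta_i^s=\psi_i^s+O_*(\Delta/\sqrt n)$.

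Let $\pi$ be a monomial of degree at most five in the variables $(x_i^s,\zeta_i^s)_{s\le N}$, and let $[\pi]$ be its average over $i$. Substitute (6) and expand. This gives
$$[\pi]=\mathbb E\,\pi(b+\beta,\psi)+O_*(\Delta/\sqrt n).$$
The expectation is over one Gaussian row, with the $\beta_s$ and $\chi_s$ held fixed. No independence of $\beta_s$ or $\chi_s$ is needed, because $\Delta$ controls all monomials at once. We use three consequences.

1. If $\pi$ contains $\zeta^s$ and no variable with a later time index, then $|[\pi]|\lesssim\Delta/\sqrt n$. Indeed, $\psi^s$ is independent of $b^1,\dots,b^s,\psi^1,\dots,\psi^{s-1}$, and $\mathbb E(\psi_i^s)^j=0$ for every $j\ge1$.
2. If $\pi$ has degree three, then $|[\pi]|\lesssim n^{-1/4}+\Delta/\sqrt n$, because odd centered Gaussian moments vanish.
3. For $s'<s$, we have $[\zeta^{s'}x^s]=\chi_s\mathbf 1\{s'=s-1\}+O_*(\Delta/\sqrt n)$.

*Cumulant expansion.* Since $|t_e(\zeta)|\lesssim D^{-1/2}$, we have
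$$\log(1-p+pe^{t_e})=\sum_{\ell=1}^5\frac{\kappa_\ell}{\ell!}t_e^\ell+O_*(pD^{-3}),$$
with $\kappa_1=p$, $\kappa_2=p(1-p)$ and $\kappa_\ell=O(p)$. The remainders sum to $O_*(n/D^2)=O_*(\alpha^{-2})$. The term $\eta^2\langle\zeta,\zeta\rangle/2$ is negligible. The terms with $\ell=1$ sum exactly to $\sum_s\langle\zeta^s,\lambda a_s^2u\rangle$.

For $\ell\ge2$, there are constants $c_\ell'$ and $c_\ell''$ such that
$$\sum_ec_e^\ell F_e^\ell=\frac{2^\ell}6\sum_{i,j,k}F_{ijk}^\ell+c_\ell'\sum_{i,j}F_{iij}^\ell+c_\ell''\sum_iF_{iii}^\ell .\tag{13}$$
The first sum expands into $O_*(1)$ terms $n^3[\pi_1][\pi_2][\pi_3]$, with each $\pi_j$ of degree $\ell$. The latest time index in a term appears on some $\zeta$, so consequence 1 applies to at least one of its factors.

For $\ell=4,5$, the first sum therefore contributes to $\log M$ at most
$$O_*\big(pD^{-2}n^3\Delta/\sqrt n\big)=O_*(\Delta/\alpha).$$
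For $\ell=3$, apply consequence 2 to the other two factors, and use $\Delta\lesssim\sqrt n$. The contribution is
$$O_*\Big(pD^{-3/2}n^3\cdot\frac\Delta{\sqrt n}\Big(\frac1{\sqrt n}+\frac{\Delta^2}n\Big)\Big)=O_*(\Delta^2/\sqrt D).$$

For $\ell\ge3$, the two diagonal sums in (13) contribute $O_*(pn^2D^{-3/2})=O_*(D^{-1/2})$. For $\ell=2$, the sum over $(i,j)$ expands into products of two row averages, one of which satisfies consequence 1. It contributes $O_*(\Delta/\sqrt n)$. The sum over $i$ contributes $O_*(1/n)$.

The only remaining term is
$$\frac1{6n^2}\sum_{i,j,k}F_{ijk}^2=\frac12\sum_s\langle\zeta^s,C_s\zeta^s\rangle+\sum_{s'<s}\Big(q_{ss'}^2\langle\zeta^s,\zeta^{s'}\rangle+2q_{ss'}\langle\zeta^s,x^{s'}\rangle[\zeta^{s'}x^s]\Big).$$
Use $|q_{ss'}|\lesssim n^{-1/2}$ and consequences 1 and 3. The sum over $s'<s$ then equals
$$\sum_s2\chi_sq_{s,s-1}\langle\zeta^s,x^{s-1}\rangle+O_*(\Delta^2/\sqrt n).$$
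The main terms for $\ell=1$ and $\ell=2$ add up to exactly $\log M_0$. This proves (12). ∎

### A.6 Completing the coupling

Each coordinate of the Gaussian matrix $\omega$ has variance at most one, so $\mathbb P_\omega(\mathcal B^c)\le1/n$. Combining (5) with Lemmas A.2, A.4 and A.5 gives
$$\|P-Q\|_{\rm TV}=\mathbb E_Q(1-f/f_0)_+\lesssim n^{-1/4}+\alpha^{-1}\le2\alpha^{-1/2}.$$
Couple the two transcripts so that they agree outside an event of this probability.

It remains to remove the added noise. Run the exact iteration with the sample and starting vectors used under $P$. Since $\|A\|_F\le n^{3/2}$, the map $\Phi$ is $2n^2$-Lipschitz on the sphere of radius $\sqrt n$. Also, $\|\bar y-\bar y'\|\le4\|y-y'\|$ whenever $\|y\|\ge\sqrt n/2$, which holds for all responses on $\mathcal G$.

With probability at least $1-1/n$, every added noise vector has norm at most $\eta n$. Within a run, up to its first escape, the distance $d_s$ between exact and noisy iterates then satisfies
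$$d_0=0,\qquad d_{s+1}\le8n^2d_s+4\eta n .$$
Hence $d_s\le\eta n^{3s}\le n^{-N}$. For large $C_0$, the total failure probability is at most $\alpha^{-1/3}$. ∎

## B Proofs for the Escape Analysis and Corollary 1.2

### B.1 Proof of Lemma 2.3

(i) Suppose $|z_j|\le\gamma$ for some $j$ with $\max(0,J-W)\le j<J$. This is automatic if $J\le W$. Replace $z_j$ by zero, and move $z_J$ by at most $\gamma$ so that $|z_J|\ge1$. The path from $j$ to $J$ is now admissible in (1), and its increments have changed by at most $\gamma^2+\gamma\le2\gamma$ in Euclidean norm. This gives the claim.

Otherwise, $|z_j|\le|z_{j-1}|-\gamma/2+|w_j|$ for each of the last $W$ indices. Since $|z_J|>|z_{J-W}|$, summing gives $\sum|w_j|\ge W\gamma/2$. By Cauchy–Schwarz, $\sum w_j^2\ge W\gamma^2/4\ge1\ge c_*$.

(ii) Take a nearly optimal path in (1), and replace each $w_j$ by $|w_j|$. The new path dominates the modulus of the old one. Increase its last increment slightly, so that it ends above one. Then append zero increments until it exceeds $10$. ∎

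### B.2 Proof of Lemma 2.4

Let $E=A-\alpha u^{\otimes3}=A-\mathbb EA$. Sort the coordinates of a unit vector by modulus and sum by parts. This writes it as a combination of normalized $\{0,\pm1\}$ vectors, with nonnegative coefficients summing to at most $\sqrt{1+\log n}$. It therefore suffices to prove
$$|E[x,y,z]|\le C\sqrt{k_1k_2k_3}\,\log n$$
for all $\{0,\pm1\}$ vectors with support sizes $k_1\le k_2\le k_3$.

Suppose $k_3\le k_1k_2$. For each $k_3$ there are at most $(2n+1)^{3k_3}$ choices of vectors. Bernstein's inequality and a union bound give
$$|E[x,y,z]|\le C\Big(\sqrt{pk_1k_2k_3^2\log n}+k_3\log n\Big).$$
This suffices because $pk_3\le1$.

Suppose $k_3>k_1k_2$. With high probability, every fiber of $E$ has $\ell_1$ norm at most $C\log n$. Then $|E[x,y,z]|\le Ck_1k_2\log n$, which also suffices. ∎

### B.3 Proof of Corollary 1.2

By adding unused runs, we may assume $N\ge\log n$. Here $\lesssim$ hides polylogarithmic factors, whose exponents may depend on the number of refinement steps. Call $v$ *balanced* if
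$$\|v\|^2=n,\qquad\|v\|_\infty\lesssim1,\qquad\Big|\frac1n\sum_iv_i\Big|\lesssim D^{-1/2}.$$

By Theorem 2.1, Lemma 2.2 and the proof of Theorem 1.1(a), the vector $\sqrt n\,\hat u$ is entrywise within $O_*(n^{-1/2})$ of one of the vectors $g^s$. By Hoeffding's inequality, all of these vectors, when clipped at $\pm1$, have mean $O_*(n^{-1/2})$ and squared norm at least $n/4$. The clipped and rescaled initialization is therefore balanced with high probability.

For rank one, an alternating minimization step replaces $v$ by a multiple of the vector with entries
$$\frac{\Phi(v)_i}{A[e_i,v\circ v,v\circ v]},$$
where $v\circ v$ is the entrywise square. Here $A$ and $\Phi$ refer to a new sample, independent of $v$. Its rate, which we again call $p$, changes $D$ only by a constant factor.

Suppose $v$ is balanced, and put $y=\Phi(v)$. Then $|\mathbb Ey_i|\lesssim D^{-1/2}$. By Bernstein's inequality, with high probability all denominators equal $pn^2(1+O_*(D^{-1/2}))$, and
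$$\|y\|_\infty\lesssim1,\qquad\Big|\frac1n\sum_iy_i\Big|\lesssim D^{-1/2}.$$

The covariance $\Sigma$ of $y$ has trace $(1-o(1))n$ and satisfies $\Sigma\preceq I+2vv^\top/n\preceq3I$. Each sampled triple contributes a vector of norm $O_*(D^{-1/2})$ to $y$, so
$$\operatorname{Var}\big(\|y-\mathbb Ey\|^2\big)\le2\operatorname{tr}\Sigma^2+O_*(pn^3/D^2)\lesssim n .$$
By Chebyshev's inequality, $\|y\|^2\ge n/2$ with high probability. The next iterate is therefore balanced too.

After any fixed number of steps, $\widehat T$ is thus a multiple of $w^{\otimes3}$ for a unit vector $w$ with $\langle w,u\rangle=o(1)$. Hence
$$\|\widehat T-T\|_F^2\ge1-\langle w,u\rangle^6=1-o(1).\qquad∎$$
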